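# Hiding a secret society in a web graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the secret society in Cooper's web graph can conceal its existence by choosing its internal links. Each new vertex has $m$ out-edges, and members link only to members.

Suppose that outsiders use ordinary preferential attachment, and that the society may time its own arrivals. For $m=1$ we give a strategy under which the society has any prescribed limiting share $q\in(0,1)$ of the vertices, and yet at every step the unlabelled graph has *exactly* the distribution of the ordinary preferential attachment tree. For $m\ge2$, every strategy with such a limiting share is detected **whp** from one unlabelled snapshot.

In Cooper's own model, where membership is decided by independent coin tosses, a society which knows the inspection time $t$ can bring the graph within $o(t)$ vertices of an ordinary preferential attachment graph if and only if $m=1$.

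## 1 Introduction

### 1.1 Definition of the problem

A web graph grows one vertex at a time, each newcomer sending $m$ edges to older vertices. Cooper [4] introduced a version in which the blue vertices form a *secret society* and link only to one another, while the red vertices link to both colours. His algorithm recovers much of the colouring from the bare graph. It starts from the fact that blue degrees grow faster than red degrees.

That society makes no attempt to hide: its members choose among themselves in proportion to degree. Suppose it keeps its one rule, never to link to an outsider, and otherwise links as it pleases. *Can it make the graph look as if there were no society?*

There is good reason to expect not. Outsiders receive no edges from members, so their degrees grow too slowly, and the society cannot repair this. We show that the answer depends on $m$.

Later work on hidden colours also fixes the attachment rule. Hajek and Sankagiri [7] study community recovery when the arrival order is known. In related models, Wang and Xu [15] and Wang and Wang [16] classify central or high degree vertices from a snapshot. Preferential attachment has been tested against a late change of parameter [2] and against one anomalous vertex [12]. The undetectability result of [9] concerns a change confined to the last $o(t)$ steps. It is also known that other mechanisms can reproduce the degree distribution [3].

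We allow an arbitrary strategy on a constant fraction of the steps, and try to match the law of the whole graph. To our knowledge this has not been considered. Matching the marginals of one process by another is a theme of Gyöngy [6] and of Hamza and Klebaner [8]. Fanti et al. [5] design a spreading process whose snapshots hide its source.

All our graphs start from a vertex $0$, the *founder*, with $m$ loops. Let $d(v,t)$ be the degree of $v$ after step $t$, and let $d(A,t)$ be the total degree of a set $A$. In the ordinary graph $PA(t)$ (see [1]), vertex $t$ chooses $m$ out-neighbours independently, taking $w$ with probability $d(w,t-1)/(2mt)$.

In the graph $G(t)$ with a society, the founder is blue, and $B(t),R(t)$ are the colour classes. The society sees the whole past and has private randomness. It may send the edges of a new blue vertex to any existing blue vertices. Throughout, $0<q<1$ and $p=1-q$ are constants. We consider two models for the rest of the process.

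* **The blind model.** Red vertices ignore colour and choose their neighbours exactly as in $PA$. The society inserts its vertices between the red arrivals whenever it likes. Thus it decides the colour of each vertex before the edges of that vertex are chosen.
* **Cooper's model.** Vertex 1 is red and links to the founder. Each later vertex is independently red with probability $p$. Each edge of a red vertex independently selects the red class with probability $p$ and the blue class otherwise, and then selects a vertex of that class in proportion to degree.

The *snapshot* of a graph is its isomorphism class as a directed multigraph, without colours or arrival times. A set of vertices is *closed* if no edge leaves it. The *fan-out* of $v$ is the smallest closed set containing $v$.

In the blind model, a society which knows when it will be inspected could hide by sending all its members first. The interesting societies keep recruiting. Call a strategy *steady with share $q$* if it does not depend on the inspection time and $|B(t)|/t\to q$ in probability.

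**Theorem 1.** *In the blind model with $m=1$, for any $0<q<1$, strategy* HIDE-I *has the following properties.*

i) *For every $t\ge1$, the snapshots of $G(t)$ and $PA(t)$ have exactly the same distribution. This remains true if vertex $t$ is marked in both.*

ii) *Vertex $t$ is blue with probability $q$, independently of the marked snapshot.*

iii) *The strategy is steady, and $|B(t)|/t\to q$ almost surely.*

Thus no test applied to one snapshot does better than guessing whether the society exists.

For the converse, fix $0<\epsilon<1$ and let $n=n(t)$ satisfy $n\to\infty$ and $t/n\to\infty$. We require that some outsiders come early and some members come later:

$$|R(n)|\ge\epsilon n,\qquad \sum_{n<\tau\le t,\ \tau\text{ blue}}\frac1\tau\ \ge\ \epsilon\log\frac tn. \tag{1}$$

A steady strategy satisfies (1) **whp** for every such $n$ and every $\epsilon<\min(p,q)$. Indeed, the sum equals $\sum_{n<\tau<t}|B(\tau)|/\tau^2+O(1)$, and $|B(\tau)|/\tau\to q$ in mean.

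**Theorem 2.** *In the blind model, consider any strategy, possibly depending on $t$, for which* (1) *holds* **whp**.

i) *If $m\ge2$, algorithm* DETECT, *given $\epsilon$, $n$ and a snapshot,* **whp** *reports a society in $G(t)$ and* **whp** *reports none in $PA(t)$. When $n=\lfloor\sqrt{\log t}\rfloor$, a version running in time $O(t\sqrt{\log t})$ has the same guarantee.*

ii) *For every $m\ge1$, the two graphs can be distinguished* **whp** *by an observer who is also shown which vertices were present at step $n$.*

The exact equality in Theorem 1 needs some control over timing, at least for small $q$. With independent colours and blind red vertices, vertex 2 links to vertex 1 with probability at most $p/4+q^2$. This is below the required $1/4$ when $q<1/4$. The division between $m=1$ and $m\ge2$, however, survives without that control.

**Theorem 3.** *In Cooper's model, suppose the society knows $t$. The following holds if and only if $m=1$: for some choice of the blue links, $G(t)$ and $PA(t)$ can be coupled so that* **whp** *they have isomorphic closed subgraphs on $(1-o(1))t$ vertices.*

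We do not know whether, for $m=1$, the total variation distance can also be made to tend to zero in Cooper's model.

We write **whp** for probability tending to 1 as $t\to\infty$. Implicit constants may depend on $m,p,\epsilon$.

## 2 Strategy HIDE-I

In this section $m=1$, so the graph is a tree rooted at the founder. A vertex of degree $d$ carries $d$ *half-edges*. The *branches* of a rooted tree are the subtrees rooted at the children of its root.

The *Yule tree* $Y_\theta(a)$, $a\ge0$, starts from a root with $\theta$ half-edges. Every half-edge rings at rate 1. A ring gives its vertex a new child, and adds one half-edge to the vertex and one to the child. We use $\theta=2$ for the founder and $\theta=1$ for other vertices. The successive states of $Y_2$ are $PA(0),PA(1),\dots$ (see [14]). The expected number of half-edges of $Y_\theta(a)$ is $\theta e^{2a}$.

The society keeps a private clock. By this clock, the subtree of a red vertex will be a Yule tree running at speed $p$, so it looks younger than it is. The society compensates by supplying blue subtrees which look older than they are.

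**begin-strategy-HIDE-I**

Start the clock at 0 and repeat the following steps. Here $d(V)$ and $d(B)$ are the current total degree and blue degree.

**H1** Advance the clock by an exponential time of rate $p\,d(V)+q\,d(B)$.

**H2** With probability $p\,d(V)/(p\,d(V)+q\,d(B))$, let a red vertex arrive and return to H1.

**H3** Otherwise choose a blue vertex $v$ in proportion to degree. Let $y$ be the clock time elapsed since $v$ joined. Sample $\xi\sim\mathrm{Exp}(1)$, and then a Yule tree $Y_1(p\min(\xi,y))$, called a *cell*.

**H4** With the clock stopped, add the vertices of the cell as blue vertices, one per step, in their order of birth. The root of the cell links to $v$, and every other vertex links to its parent in the cell.

**end-strategy-HIDE-I**

### Analysis of Strategy HIDE-I

In clock time, every half-edge gains a red child at rate $p$, and every half-edge at a blue vertex also gains a cell at rate $q$. Let $X_\theta(u;r)$ be the tree obtained by running these rules for time $r$, starting from a copy of $Y_\theta(u)$ whose vertices are all blue and all join at time 0. The actual process is $X_2(0;\cdot)$. The rules define $X$ level by level, so we need not assume that it is finite.

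We use two standard facts.

* (Kendall [10].) The birth times of the children of the root of $Y_\theta$ can be generated by sampling $W\sim\mathrm{Gamma}(\theta,1)$, and then a Poisson process of intensity $We^x\,dx$ on $(0,\infty)$.
* (Mecke's formula [11, Theorem 4.1].) If $N$ is a Poisson process of intensity $\nu$ and $h\ge0$, then $\mathbf E\sum_{c\in N}h(c,N\setminus c)=\int\mathbf E\,h(c,N)\,\nu(dc)$.

Given $W$, the ages of the branches of $Y_\theta(a)$ are therefore Poisson with intensity $We^{a-z}dz$ on $(0,a)$. A branch of age $z$ is an independent copy of $Y_1(z)$. Let $\Pi_{W,a}$ be the law of this multiset of unlabelled branches.

The root of $X_\theta(u;\cdot)$ gains children at rate $p+q=1$ per half-edge. Its children, including the initial ones, can thus be indexed by the same process of intensity $We^x\,dx$. A point $x<u$ is an initial child, and a point $x=u+y$ is a child born at time $y$. We assign each branch an *apparent age* $z$ at time $r$.

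| Child | Branch at time $r$ | Apparent age $z$ |
|---|---|---|
| initial, $x<u$ | $X_1(u-x;r)$ | $u-x+r$ |
| born at $y$, red (probability $p$) | $Y_1(p(r-y))$ | $p(r-y)$ |
| born at $y$, blue (probability $q$) | $X_1(p\min(\xi,y);r-y)$ | $r-y+p\min(\xi,y)$ |

Given the points, their colours and the values of $\xi$, the branches evolve independently. Write

$$a=u+r,\qquad g(z)=e^{a-z/p}\,1\{z<pr\}.$$

**Lemma 1.** *Given $W$, the apparent ages at time $r$ form a Poisson process of intensity $We^{a-z}dz$ on $(0,a)$. The red children contribute $Wg(z)\,dz$ to this intensity.*

**Proof.** By the marking and mapping theorems the process is Poisson, so we need only compute its intensity. The initial children give $We^{a-z}dz$ on $(r,a)$. For the other children put $w=r-y$, which has intensity $We^a\cdot e^{-w}dw$ on $(0,r)$. We omit the factor $We^a$ below.

A red child has $z=pw$. Red children therefore give density $e^{-z/p}$ on $(0,pr)$.

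A blue child has $z=qw+pb$, where $b=\min(w+\xi,r)$. The pair $(w,b)$ has intensity $qe^{-b}\,dw\,db$ on $0<w<b<r$, together with $qe^{-r}dw$ on the line $b=r$. For fixed $b$, the map $w\mapsto z$ carries $q\,dw$ on $(0,b)$ to Lebesgue measure on $(pb,b)$. So the blue density at $z\in(0,r)$ is

$$\int_z^{\min(z/p,\,r)}e^{-b}\,db+e^{-r}1\{z\ge pr\}=e^{-z}-e^{-z/p}1\{z<pr\}.$$

The red and blue densities add up to $e^{-z}$. □

**Lemma 2.** *Given $W$, the branches of $X_\theta(u;r)$ have law $\Pi_{W,u+r}$. Hence $X_\theta(u;r)$ and $Y_\theta(u+r)$ have the same law as unlabelled, uncoloured trees.*

**Proof.** We prove this for the trees cut off at depth $h$, for all $\theta,u,r$, by induction on $h$. The case $h=0$ is trivial. By the table and the induction hypothesis, a branch of apparent age $z$ agrees in law with $Y_1(z)$ down to depth $h-1$. By Lemma 1 the apparent ages have the same law as the ages of the branches of $Y_\theta(a)$. This proves the claim for $h$. As $Y_\theta(a)$ is almost surely finite, the lemma follows. □

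In particular HIDE-I makes only finitely many steps in bounded clock time. Lemma 2 does not yet give Theorem 1, because step $t$ occurs at a random clock time and may fall in the middle of a cell. We therefore match the transitions as well.

Let $T$ be a finite rooted tree with a marked leaf other than the root. A process *passes through* $T$ when the addition of a vertex produces $T$, with the new vertex as the mark. Cells are added one vertex at a time, as in H4. Let $\phi_\theta(a;T)$ be the sub-probability density of the time at which $Y_\theta$ passes through $T$.

**Lemma 3.** *For $r>0$, the time at which $X_\theta(u;\cdot)$ passes through $T$ has density $\phi_\theta(u+r;T)$.*

**Proof.** We use induction on the depth of the mark, for all $\theta$ and $u$. Let $F$ be the multiset of branches of $T$ which do not contain the mark.

Condition on $W$, and regard the children of the root, each carrying the whole history of its branch, as a Poisson process. Distinct branches almost surely never change at the same positive time. By Mecke's formula and Lemma 2, when we single out the branch which changes at time $r$, the remaining branches form $F$ with probability $\Pi_{W,a}(F)$.

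If the mark is a child of the root, the density is $e^a\,\mathbf E[W\Pi_{W,a}(F)]$ for both $X$ and $Y$.

Otherwise let $T_1$ be the marked branch of $T$. There are three ways for a branch to pass through $T_1$ at time $r$.

* It is an existing blue branch. These have intensity $W(e^{a-z}-g(z))\,dz$, and by induction each contributes $\phi_1(z;T_1)$.
* It is an existing red branch. These have intensity $Wg(z)\,dz$. Each runs at speed $p$, and so contributes $p\,\phi_1(z;T_1)$.
* It is a cell being attached to the root at time $r$. Cells arrive at rate $qWe^a$, and the age $p\min(\xi,r)$ of a cell exceeds $z$ with probability $e^{-a}g(z)$. Together they contribute $qW\int g(z)\phi_1(z;T_1)\,dz$.

Since $(e^{a-z}-g)+pg+qg=e^{a-z}$, the density is

$$\mathbf E\big[W\Pi_{W,a}(F)\big]\int_0^ae^{a-z}\phi_1(z;T_1)\,dz .$$

Mecke's formula applied to $Y_\theta$ gives this same expression for $\phi_\theta(a;T)$. □

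**Proof of Theorem 1.** (i) Let $T$ have $t$ non-root vertices. A process can pass through $T$ only at step $t$. By Lemma 3 with $\theta=2$ and $u=0$, both $G$ and $PA$ do so with probability $\int_0^\infty\phi_2(r;T)\,dr$.

(ii) Let $T^-$ be $T$ with the marked leaf deleted, and let $k$ be the number of half-edges of $T^-$ at which a new leaf produces $T$. By Lemma 2, the density of passing through $T$ by adding a red vertex is

$$pk\,\mathbf{Pr}(X_2(0;r)\cong T^-)=pk\,\mathbf{Pr}(Y_2(r)\cong T^-)=p\,\phi_2(r;T).$$

Now integrate over $r$.

(iii) We use Nerman's ratio theorem [13, Theorem 6.3], in the following form. Consider a general branching process which never dies out, with non-lattice mean reproduction measure $\mu$. Put $\hat\mu(\beta)=\int e^{-\beta y}\mu(dy)$, and suppose $\hat\mu(\alpha)=1$ and $\hat\mu(\beta)<\infty$ for some $0<\beta<\alpha$. Let $\psi_1,\psi_2$ be non-zero, non-negative càdlàg characteristics with $\mathbf E\sup_ye^{-\beta y}\psi_i(y)<\infty$. Then the ratio of the population totals counted by $\psi_1$ and $\psi_2$ converges almost surely to a positive finite constant.

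Our *individuals* are the two initial half-edges of the founder, and the half-edges at the vertices of each cell at the moment the cell is completed. A half-edge added later at a blue vertex is assigned to the same individual as the half-edge which rang. Thus each individual runs its own rate 1 Yule process of half-edges. A ring at age $y$ starts a red subtree with probability $p$. Otherwise it brings a cell, whose half-edges are the offspring of the individual.

The lives of the individuals are independent and identically distributed, and each has infinitely many offspring. We have

$$\mu(dy)=qe^y\,\mathbf E\,e^{2p\min(\xi,y)}\,dy,\qquad \hat\mu(\beta)=\frac{q\beta}{(\beta-1)(\beta-2p)}\quad\text{for }\beta>\max(1,2p).$$

So $\hat\mu(2)=1$. Fix $\beta$ with $\max(1,2p)<\beta<2$.

Let $\psi_1(y)$ count the vertices in the cells which an individual has brought by age $y$. Let $\psi_2(y)$ count the vertices in the red subtrees it has started. Both are non-decreasing, so $\sup_ye^{-\beta y}\psi_i(y)\le\beta\int e^{-\beta y}\psi_i(y)\,dy$. The integral has finite mean, because

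$$\mathbf E\psi_1(y)\le\mu([0,y]),\qquad \mathbf E\psi_2(y)\le\int_0^ye^{w}e^{2p(y-w)}dw .$$

Hence $(|B|-1)/|R|$ converges almost surely to a constant as the clock time tends to infinity. While a cell is being added, this ratio lies between its values just before and just after the cell. So $|B(t)|/t$ also converges almost surely to a constant. By (ii) and bounded convergence, the constant is $q$. □

## 3 Algorithm DETECT

Whatever the society does, the vertices $0,\dots,n$ form a closed set, and the red ones among them end up with low degree. We show that when $m\ge2$ the ordinary graph has no closed set of this kind. Put

$$x=t/n,\qquad \omega=\log x,\qquad s=\lfloor nx^{\epsilon/20}\rfloor,\qquad D=x^{1/2-\epsilon/4},\qquad c=\epsilon^3/40 .$$

**begin-algorithm-DETECT**

**D1** Call a vertex *light* if its degree in the snapshot is at most $D$.

**D2** For a closed set $S$, let $L(S)$ be the number of light vertices which have an in-neighbour in $S$.

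**D3** Report a society if and only if $L(S)\ge cn$ for some closed $S$ with $|S|\le n+1$.

**end-algorithm-DETECT**

Step D3 is an exhaustive search. The fast version, for $n=\lfloor\sqrt{\log t}\rfloor$, instead reports a society if some vertex has both a light out-neighbour and a fan-out of at most $n+1$ vertices. Searching from each vertex, and stopping once $n+2$ vertices are found, takes total time $O(tn)$.

### Analysis of Algorithm DETECT

We need two degree estimates, whose proofs are in the Appendix.

**Lemma 4.** *Let $m\ge1$. In the ordinary process $PA$:*

i) **whp** *the following hold for all $n\le\tau\le t$, both values $a\in\{n,s\}$, and all $A\subseteq(a,\tau]$ with $|A|\le n$:*

$$d([0,n],\tau)\le\omega\sqrt{n\tau},\qquad d(A,\tau)\le\omega\,(n/a)^{1/4}\sqrt{n\tau}. \tag{2}$$

ii) *The expected number of light vertices in $[0,s]$ is $O(nx^{-\epsilon/16})$.*

**Lemma 5.** *Let $m\ge2$ and fix $\delta>0$. Then* **whp** *every closed set $S$ of $PA(t)$ with $|S|\le n+1$ sends fewer than $\delta n$ edges to vertices born after step $s$. If $n\le\sqrt{\log t}$, then* **whp** *no such set sends any.*

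**Proof.** Fix $U\subseteq(n,t]$ with $|U|\le n$, and a set $J$ of $j$ of the out-edges of vertices of $U$. Consider the event that (2) holds throughout, every out-edge of $U$ ends in $[0,n]\cup U$, and every edge of $J$ ends in $U\cap(s,t]$.

Whether (2) holds at step $u-1$ is known before $u$ chooses its edges. If it holds, each edge of $u$ independently ends in $[0,n]\cup U$ with probability at most $\omega(n/u)^{1/2}$. It ends in $U\cap(s,t]$ with probability at most $\omega(n/u)^{1/2}(n/s)^{1/4}$. So the event has probability at most

$$(n/s)^{j/4}\prod_{u\in U}\omega^m(n/u)^{m/2}.$$

As $m\ge2$, we have $\sum_{n<u\le t}(n/u)^{m/2}\le n\omega$. Summing over $U$, and over the at most $2^{mn}$ choices of $J$, gives at most

$$(n/s)^{j/4}\,2^{mn}\sum_{i\le n}\frac{(n\omega^{m+1})^i}{i!}\ \le\ (n/s)^{j/4}\big(2^me\,\omega^{m+1}\big)^n .$$

Now $\log(s/n)\sim\epsilon\omega/20$. So the bound tends to zero for $j=\lceil\delta n\rceil$, and also for $j=1$ when $n\le\sqrt{\log t}$. A non-empty closed set $S$ contains the founder, so a counterexample $S$ would give such an event with $U=S\cap(n,t]$, unless (2) fails. □

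**Lemma 6.** *Let $m\ge1$. Assume either the blind model with* (1) *holding* **whp**, *or Cooper's model with $\epsilon<\min(p,q/2)$. For any strategy,* **whp** *all but $o(n)$ vertices of $R(n)$ are light in $G(t)$, and $L([0,n])\ge2cn$.*

**Proof.** Let $\rho(\tau)$ be the probability that a given edge of a red vertex $\tau$ selects a given red half-edge. This is $1/(2m\tau)$ in the blind model, and $p/d(R(\tau-1),\tau-1)$ in Cooper's model. Blue steps do not change red degrees. Hence $d(R(n),\tau)/Q(\tau)$ is a martingale for $\tau\ge n$, where

$$Q(\tau)=\prod_{n<i\le\tau,\ i\text{ red}}(1+m\rho(i)).$$

In the blind model, (1) gives $Q(t)\le x^{(1-\epsilon)/2}$. In Cooper's model the total red degree is, under any strategy, a sum of independent bounded increments of mean $mp(1+p)$. So **whp** $Q(t)=x^{p/(1+p)+o(1)}$. As $p/(1+p)\le1/2-q/4$, this is again at most $x^{(1-\epsilon)/2}$.

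By Markov's inequality, **whp** $d(R(n),t)\le\omega nx^{(1-\epsilon)/2}$. So at most $\omega nx^{-\epsilon/4}=o(n)$ vertices of $R(n)$ are not light.

In both models $|R(n)|\ge\epsilon n$ **whp**, and $\rho(\tau)\ge\epsilon/(2mn)$ for $2\le\tau\le n$. Let $A$ consist of the first $h=\lfloor\epsilon n/2\rfloor$ red vertices, and consider the next $h$ red steps, which **whp** occur by step $n$. Suppose that at such a step fewer than $h/2$ vertices of $A$ have an in-neighbour. Then the first edge of the newcomer gives an in-neighbour to one more of them with conditional probability at least $(h/2)m\rho(\tau)\ge\epsilon^2/9$.

By comparison with $Bin(h,\epsilon^2/9)$, **whp** at least $\epsilon^3n/19$ vertices of $A$ have an in-neighbour in $[0,n]$. All but $o(n)$ of them are light. □

**Proof of Theorem 2.** (i) The set $[0,n]$ is closed. So by Lemma 6, both versions of DETECT **whp** report a society in $G(t)$.

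In $PA(t)$, a vertex counted by $L(S)$ is either a light vertex of $[0,s]$, or the head of an edge from $S$ to $(s,t]$. By Lemmas 4(ii) and 5, **whp** there are fewer than $cn/2$ of each kind, for every closed $S$ with $|S|\le n+1$. When $n=\lfloor\sqrt{\log t}\rfloor$ there are **whp** none of either kind, so the fast version is also correct.

(ii) Count the light vertices in $[0,n]$. By Lemma 6 there are **whp** at least $\epsilon n/2$ in $G(t)$. By Lemma 4(ii) there are **whp** $o(n)$ in $PA(t)$. □

**Proof of Theorem 3 for $m\ge2$.** Suppose that $G(t)$ and $PA(t)$ **whp** share a closed subgraph $F$ which omits at most $k=o(t)$ vertices. Choose $n\to\infty$ with $k=o(n)$ and $n=o(t)$, and choose $\epsilon$ as in Lemma 6.

The vertices of $G(n)$ which lie in $F$ form a closed set $S$ of $PA(t)$, with $|S|\le n+1$. To pass from $G(t)$ to $PA(t)$ we delete at most $k$ vertices with their out-edges, and add as many. Only $O(k)$ vertices disappear, change degree or lose an in-neighbour. By Lemma 6, **whp** $L(S)\ge2cn-O(k)\ge cn$ in $PA(t)$. But we have just shown that DETECT **whp** reports no society in $PA(t)$. □

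## 4 Strategy HIDE-II

It remains to prove Theorem 3 for $m=1$. The society no longer controls when its members arrive. Instead it keeps a private *plan* $I$, a tree which contains the real graph together with some *planned* vertices that have not yet arrived. The plan grows as a Yule tree, and is given a head start which is used up at about step $t$. A half-edge of $I$ is *real* if its edge belongs to the real graph.

Put

$$\gamma=\frac{2p}{1+p}<1,\qquad n_0=\lceil\sqrt t\,\rceil,\qquad N_0=\lceil n_0^\gamma t^{1-\gamma}\rceil .$$

A red newcomer selects a given real red half-edge with probability $\rho_R=p/d(R)$, and a given real blue half-edge with probability $\rho_B=q/d(B)$.

**begin-strategy-HIDE-II**

**P1** Up to step $n_0$, link every blue vertex to the founder. Then sample a copy of $PA(N_0)$, identify its founder and loop with the real ones, and call its other vertices planned. The union of this copy with $G(n_0)$ is the initial plan.

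**P2** At a blue step, make the oldest planned vertex real and blue, linking it to its parent in $I$.

**P3** At a red step, run $I$ as a Yule tree until the first *final* ring. A ring on a real red half-edge is final. A ring on a real blue half-edge is final with probability $\rho_B/\rho_R$. Every ring which is not final creates a planned vertex. The final ring creates the red newcomer.

**P4** If no planned vertex remains in P2, or if $\rho_B>\rho_R$ in P3, *give up* and link all further blue vertices to the founder.

**end-strategy-HIDE-II**

### Analysis of Strategy HIDE-II

**Step P2.** No planned vertex is ever created at a red vertex. Indeed, by induction all half-edges at red vertices are real, and so their rings are final. The parent of the oldest planned vertex is therefore real and blue, and the step is legal.

**Step P3.** The real half-edges do not change during the run. Final rings occur at the constant total rate $d(R)+d(B)\rho_B/\rho_R=1/\rho_R$. The first one falls on each real red half-edge with probability $\rho_R$, and on each real blue half-edge with probability $\rho_B$. Its position is independent of its time and of the other rings.

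This is exactly the choice made by a red vertex in Cooper's model. So the society can simulate the time and the non-final rings privately, and let the newcomer's own choice supply the position of the final ring.

**Proof of Theorem 3 for $m=1$.** Step P2 does not change $I$ as a tree. Thus $I$ is a Yule tree, started from the initial plan, in the time accumulated by the runs of P3. After giving up, or after step $t$, let it continue as a Yule tree on its own.

By Hoeffding's inequality, **whp** for all $\tau\ge n_0$,

$$|R(\tau)|=p\tau+O(\tau^{2/3}),\qquad \rho_R(\tau)=\frac{1+O(\tau^{-1/3})}{(1+p)\tau},\qquad \rho_B(\tau)=\frac{1+O(\tau^{-1/3})}{(2+p)\tau}.$$

In particular $\rho_B<\rho_R$. Until the society gives up, the time accumulated by step $\tau$ is $a(\tau)=\sum\rho_R(i)\xi_i$, summed over the red steps $i\in(n_0,\tau]$, where the $\xi_i$ are independent $\mathrm{Exp}(1)$ variables. As $\sum\rho_R(i)^2=O(1/n_0)$, partial summation and Kolmogorov's inequality show that **whp**

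$$a(\tau)=\frac\gamma2\log\frac{\tau}{n_0}+o(1),\quad\text{uniformly in }\tau .$$

If $M(a)$ counts the half-edges descended from a given initial set, then $e^{-2a}M(a)$ is a martingale of variance at most $2M(0)$. So if $M(0)\to\infty$, then **whp** $M(a)=(1+o(1))M(0)e^{2a}$ uniformly in $a$.

Let $H$ be the part of $I$ descended from the half-edges of the sampled copy of $PA(N_0)$. Apply the last estimate to $H$, and to the rest of $I$, which starts with $2n_0=o(N_0)$ half-edges. Then **whp**, after each step $\tau\in[n_0,t]$ until the society gives up,

$$|I|=(1+o(1))\,t^{1-\gamma}\tau^\gamma,\qquad |I\setminus H|=o(|I|).$$

Fix $0<\delta<1$ and let $t_1=\lfloor(1-\delta)t\rfloor$. For $\tau\le t_1$ this size of $I$ exceeds $\tau+1$, so **whp** the society has not given up by step $t_1$. At that step $G(t_1)\subseteq I$ and $|I|\le t$.

The successive states of $H$ form an ordinary preferential attachment process. Take $PA(t)$ to be $H$ at the moment it has $t+1$ vertices. Then **whp** $G(t_1)\cap H$ is a closed subgraph of both $G(t)$ and $PA(t)$, with at least $(1-\delta-o(1))t$ vertices. Neither the strategy nor the coupling depends on $\delta$, so the theorem follows. □

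## 5 Appendix: Degrees in the ordinary graph

We prove Lemma 4. Let $v\ge1$, and for $\tau\ge v$ let $Z_\tau$ be the total degree in $PA(\tau)$ of a fixed non-empty subset of $[0,v]$. Given the past,

$$Z_\tau-Z_{\tau-1}\sim Bin\Big(m,\frac{Z_{\tau-1}}{2m\tau}\Big).$$

Hence $Z_\tau/\prod_{v<i\le\tau}(1+1/(2i))$ is a martingale, and the product is $\Theta((\tau/v)^{1/2})$.

**Upper bound on the degree of a set.** The maximal inequality for this martingale, applied to $[0,n]$, shows that the first bound in (2) fails with probability $O(1/\omega)$.

Now take the single vertex $v$. For $2\le j\le4$,

$$\mathbf E(Z_\tau^j\mid Z_{\tau-1})\le\Big(1+\frac j{2\tau}\Big)Z_{\tau-1}^j+O\Big(\frac{Z_{\tau-1}^{j-1}}\tau\Big).$$

Induction on $j$ gives $\mathbf EZ_\tau^j=O((\tau/v)^{j/2})$. By Doob's inequality, $\zeta_v=\sup_{\tau\ge v}d(v,\tau)(v/\tau)^{1/2}$ satisfies $\mathbf E\zeta_v^4=O(1)$, uniformly in $v$.

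For $a\in\{n,s\}$, the sum $\sum_{v>a}\zeta_v^4(a/v)^2$ has mean $O(a)$, so **whp** it is at most $\omega^4a$. In that case Hölder's inequality gives, for all $A\subseteq(a,\tau]$ with $|A|\le n$,

$$d(A,\tau)\le\Big(\frac\tau a\Big)^{1/2}\sum_{v\in A}\zeta_v\Big(\frac av\Big)^{1/2}\le\Big(\frac\tau a\Big)^{1/2}n^{3/4}\,\omega a^{1/4}.$$

This is the second bound in (2).

**Lower bound on the degree of an old vertex.** Let $f(d)=\prod_{1\le i<d}(1-1/(2i))$, which is decreasing and of order $d^{-1/2}$. Fix $v\le s$ and $\tau>s$, and suppose $d(v,\tau-1)=d$. Then $v$ gains an edge at step $\tau$ with probability at least $d/(2\tau)-d^2/(8\tau^2)$. As $d\le2m\tau$,

$$\mathbf E\big(f(d(v,\tau))\mid d(v,\tau-1)=d\big)\le f(d)\Big(1-\frac1{4\tau}+\frac d{16\tau^2}\Big)\le f(d)\Big(1-\frac1{4\tau}\Big)+O(\tau^{-3/2}).$$

Iterating from step $s$ gives $\mathbf Ef(d(v,t))=O((s/t)^{1/4})$. By Markov's inequality, $v$ is light with probability $O(D^{1/2}(s/t)^{1/4})$. The expected number of light vertices in $[0,s]$ is therefore

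$$O\big(sD^{1/2}(s/t)^{1/4}\big)=O\big(n(s/n)^{5/4}x^{-\epsilon/8}\big)=O\big(nx^{-\epsilon/16}\big).\qquad\square$$
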